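# Approximate Hierarchical Nucleus Decomposition in Logarithmic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Peeling algorithms for the $(r,s)$ nucleus decomposition keep a counter for every $r$-clique, so their memory can far exceed the size of the graph. We show that approximation needs no such table. For constants $r<s$ and $\varepsilon>0$, we compute $(\binom sr+\varepsilon)$-approximate core numbers, and the hierarchy that they define, deterministically in $O(\log n)$ bits of workspace on a read-only $n$-vertex graph. The ratio matches that of the parallel algorithm of Shi, Dhulipala, and Shun. In particular, $(2+\varepsilon)$-approximate $k$-core decomposition is in logarithmic space, whereas every constant ratio below 2 is known to be P-hard.

We also give a faster randomized algorithm for the core numbers alone. For any constant $0<\beta\le1$, on a graph with $m$ edges and arboricity $\alpha$, it achieves ratio $2^{O(1/\beta)}$ in $O(m\alpha^{s-2}n^\beta)$ time. It uses $O(m)$ words in general, and $O(\log^5 n)$ bits when $s=r+1$.

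## 1 Introduction

The nucleus decomposition of Sarıyüce et al. [18] organizes the dense parts of a graph into a forest. It repeatedly removes an $r$-clique that lies in the fewest remaining $s$-cliques. This assigns a core number to each $r$-clique, and the connected pieces at each level form the hierarchy. The cases $(1,2)$ and $(2,3)$ are the $k$-core and $k$-truss decompositions.

Shi, Dhulipala, and Shun [21] construct the hierarchy in parallel, and obtain a $(\binom sr+\varepsilon)$-approximation in $O(m\alpha^{s-2})$ expected work and $O(\log^3 n)$ span with high probability. Memory is a recurring concern in their paper. Their theoretical algorithm stores data for every $s$-clique. Their practical algorithms reduce this to a few entries per $r$-clique, but a graph may have $\Theta(n^r)$ such cliques.

This raises the question of whether the table of $r$-cliques is needed at all. One can drop it by recomputing earlier peeling rounds on demand [3]. For a constant ratio, that takes $O(\log^2 n)$ bits and $n^{O(\log n)}$ time. To our knowledge, no constant-factor algorithm was known to run in polynomial time and polylogarithmic space simultaneously, even for $k$-cores.

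We show that the table can be replaced by a constant number of words, at the same approximation ratio. Our contributions, for all constants $r<s$, are the following.

- A deterministic algorithm for $(\binom sr+\varepsilon)$-approximate core numbers and their hierarchy in $O(\log n)$ bits, for any constant $\varepsilon>0$ (Theorem 6.3). Its running time is polynomial, with a large exponent depending on $r$, $s$, and $\varepsilon$.
- A randomized constant-factor approximation of all core numbers in $O(m\alpha^{s-2}n^\beta)$ time, for any constant $0<\beta\le1$ (Theorem 7.2). It uses $O(\log^5 n)$ bits, plus a stored orientation of the graph when $s>r+1$. It does not build the hierarchy.

## 2 Related Work

Sarıyüce and Pinar [19] give sequential algorithms for the hierarchy, and Shi et al. [20] give a parallel algorithm for exact core numbers. Both store information for each $r$-clique. The approximation in [21] extends a $k$-core argument of Ghaffari et al. [11], and our inequality (2) is the counting step of that argument.

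Anderson and Mayr [1] show that the largest $k$-core number can be approximated within $2+\varepsilon$ in NC, and that every constant ratio below 2 is P-hard. Biswas et al. [3] simulate $i$ rounds of deletions on a read-only input in $O(i\log n)$ bits and $n^{O(i)}$ time. Couto and Fernandes [6] place exact $k$-core in logarithmic space on graphs of bounded treewidth.

Esfandiari et al. [9] approximate cores by edge sampling, in space near-linear in $n$. Eden et al. [8] and Dai et al. [7] simulate peeling by recursive sampling to estimate the arboricity in sublinear time. Kapralov et al. [13] use a related recursion to estimate the maximum matching size in $O(\log^2 n)$ bits. These last three algorithms are the closest to ours in approach. They are randomized, and they estimate a single graph parameter.

We borrow three general ideas:

- Moving reversibly instead of storing return addresses comes from Cook and McKenzie [5] and Reingold [16].
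- Alternating two operations to shrink two kinds of error follows Valiant [22].
- Reusing a short random seed across many stages follows Nisan and Zuckerman [15] and Saks and Zhou [17].

## 3 Preliminaries

**Model of Computation.** We use a RAM with $O(\log n)$-bit words. The input consists of read-only sorted adjacency arrays, and the output is a write-only stream. All other memory, including stored random bits, counts as *workspace*. A deterministic algorithm with $O(\log n)$ bits of workspace is also a logarithmic-space Turing machine algorithm, and runs in polynomial time. Logarithms are base 2, and $\tilde O$ hides powers of $\log n$. We assume that $n$ exceeds a suitable constant and that $m=\Omega(n)$.

**Graph Notation and Definitions.** Let $h=\binom sr$, and let $\mathcal S$ be the set of $s$-cliques. The letters $R$ and $S$ always denote an $r$-clique and an $s$-clique. For $A\subseteq\mathcal S$, let $\deg_A(R)$ be the number of members of $A$ that contain $R$.

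For $c>0$, let $\mathcal C_c$ be the largest $A\subseteq\mathcal S$ in which every positive degree is at least $c$. It exists because this property is closed under unions. Two $s$-cliques are *adjacent* if they share an $r$-clique, and the *$c$-$(r,s)$ nuclei* are the connected components of $\mathcal C_c$.

The *core number* $\kappa(R)$ is the largest integer $c$ such that $R$ lies in a member of $\mathcal C_c$, or 0 if there is none. By maximality of $\mathcal C_c$,
$$\mathcal C_c=\{S:\kappa(R)\ge c\text{ for all }R\subset S\}.$$

An integer-valued function $\hat\kappa$ is a *$\gamma$-approximation* if $\kappa\le\hat\kappa\le\gamma\kappa$. As in [21], the approximate hierarchy is built from $\hat\kappa$ in place of $\kappa$. Define $\hat{\mathcal C}_c$ by the display above, using $\hat\kappa$. Its components, over integers $c\ge1$, are the *clusters*, and the *hierarchy of $\hat\kappa$* is their containment forest. We have
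$$\mathcal C_c\subseteq\hat{\mathcal C}_c\subseteq\mathcal C_{c/\gamma}.$$
So each $c$-nucleus lies in a cluster of level $c$, and each such cluster lies in a $\lceil c/\gamma\rceil$-nucleus.

**Primitives.** We use four known tools.

*Hashing.* Let $Q=n^{O(1)}$ be a power of two. A random polynomial of constant degree over a binary field gives a function $f:\{0,\dots,n^s\}\to\mathbb Z_Q$ with uniform values and any desired constant order of independence. It is specified by $O(\log n)$ uniform bits, and can be evaluated in $\tilde O(1)$ time and $O(\log n)$ bits.

*Tail bound* [2]. Let $d\ge4$ be even, and let $X$ be a sum of $d$-wise independent indicators, with $\mathbb EX=\mu$. For $b>0$,
$$\Pr[|X-\mu|\ge b]\le 8\left(\frac{d\mu+d^2}{b^2}\right)^{d/2}.\tag{1}$$

*Sampler.* Fix a constant $\xi>0$ and a length $\ell=O(\log n)$. A seed of $O(\log n)$ random bits can be mapped to a list of $D=O(\log n)$ strings in $\{0,1\}^\ell$, where $D\ge2$ is a power of two, with the following guarantee. For each fixed $B\subseteq\{0,1\}^\ell$, the fraction of entries in $B$ differs from $|B|/2^\ell$ by less than $\xi$, except with probability $n^{-s-2}$. Each entry is computable from the seed in $\tilde O(1)$ time and $O(\log n)$ bits. This is Gillman's bound [12] for a random walk on an explicit expander [10].

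*Connectivity* [16]. Undirected connectivity is decidable in deterministic logarithmic space.

## 4 Overview of Contributions

Approximate peeling at a threshold $k$ takes $O(\log n)$ rounds. To evaluate it recursively in logarithmic space, we can spend only a constant number of stack bits per round on average.

Section 5 first removes the need to remember a clique at each level of the recursion. We keep one global cursor. To test whether an $r$-clique lies in $\tau$ surviving $s$-cliques, the cursor hops around them cyclically and then hops back. This costs $O(\log\tau)$ stack bits, however many deleted cliques it passes.

We then make $\tau$ constant by splitting the $s$-cliques around each $r$-clique into random classes. Each $s$-clique is tested against its own class, so the cursor already lies in the sample that it must inspect. These tests err with constant probability. A squaring construction keeps the errors from accumulating, at a constant-factor cost in stack space.

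Section 6 removes the randomness and builds the hierarchy. Section 7 uses the same machinery with $\tau=2$ to obtain the fast algorithm.

## 5 Peeling Without Tables

### 5.1 Separators

Fix $\gamma>1$ and an integer $1\le k\le2n^s$. Define the disjoint sets of *high* and *low* $s$-cliques by
$$\mathcal H=\mathcal C_{\gamma k},\qquad \mathcal L=\mathcal S\setminus\mathcal C_{k+1}.$$
A *separator* for $k$ is a set $F_k\subseteq\mathcal S$ that contains $\mathcal H$ and avoids $\mathcal L$.

**Lemma 5.1.** *Given a separator for each $k$, let $k(S)$ be the least $k$ with $S\notin F_k$. Put $\hat\kappa(R)=\max_{S\supset R}\lfloor\gamma k(S)\rfloor$, where an empty maximum is 0. Then $\hat\kappa$ is a $\gamma$-approximation. If $k$ ranges only over powers of two, it is a $2\gamma$-approximation.*

*Proof.* Let $\kappa(S)\in[1,n^s]$ be the largest integer $c$ with $S\in\mathcal C_c$, so that $\kappa(R)=\max_{S\supset R}\kappa(S)$. Since $S$ is not high for $k(S)$, we have $\kappa(S)\le\lfloor\gamma k(S)\rfloor$. Since $S$ is low for every $k\ge\kappa(S)$, we have $k(S)\le\kappa(S)$, or $k(S)<2\kappa(S)$ when only powers of two are used. Take the maximum over $S\supset R$. ∎

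For the analysis, assign owners to the low cliques as follows. Starting from $\mathcal S$, repeatedly choose an $r$-clique of degree between 1 and $k$, delete the remaining $s$-cliques that contain it, and call it their *owner*.

This process never deletes a member of $\mathcal C_{k+1}$, and it stops only when all positive degrees exceed $k$. Hence it deletes exactly $\mathcal L$. Each owner owns at most $k$ cliques, and every $s$-clique containing an owner is low. Thus, for every $A\subseteq\mathcal S$,
$$\sum_{\text{owners }R}\deg_A(R)\le h\,|A\cap\mathcal L|.\tag{2}$$

### 5.2 Slots, Classes, and Filters

We need to address the $s$-cliques around $R$ without listing them. Fix an acyclic orientation of the graph with out-degrees at most $a\le n$. Let $v_R$ be the first vertex of $R$ of minimum degree in the graph, and let $\Delta_R$ be that degree.

The *slots* of $R$ are the tuples $(i,j_1,\dots,j_{s-r-1})\in[\Delta_R]\times[a]^{s-r-1}$, numbered consecutively from 0. A slot specifies the $i$-th neighbor $u$ of $v_R$, together with the out-neighbors of $u$ in positions $j_1,\dots,j_{s-r-1}$. If these positions are increasing and the specified vertices extend $R$ to an $s$-clique, the slot *holds* that clique. Otherwise it is empty.

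Each $S\supset R$ occupies exactly one slot of $R$, because $u$ must be the source of $S\setminus R$. Binary search converts between cliques and slots in $O(\log n)$ time and $O(1)$ words. When $s=r+1$, the orientation plays no role. Let $N$ be the total number of slots over all $R$.

Given $Q$ and a hash function $f$, say that slot $p$ lies in *row* $\lfloor p/Q\rfloor$ and has *color*
$$p+f(\lfloor p/Q\rfloor)\pmod Q.$$
A *class* at $R$ consists of all slots of $R$ with a given color. It has one slot in each full row, and at most one in the last row. We can therefore step through a class cyclically, in either direction, in $\tilde O(1)$ time per slot.

**Lemma 5.2.** *Let $R\subset S\in A$, and let $X$ count the members of $A\setminus\{S\}$ in the class of $S$ at $R$. If $f$ is $(d+1)$-wise independent, then $X$ is a sum of $d$-wise independent indicators, and*
$$\deg_A(R)/Q-1\le\mathbb EX\le\deg_A(R)/Q.$$

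*Proof.* Let $S$ lie in row $i_0$. The position of its class in another row $i$ is determined by $f(i)-f(i_0)$. These differences are uniform and $d$-wise independent. So if row $i$ holds $e$ members of $A$, it contributes 1 to $X$ with probability $e/Q$. Row $i_0$ holds at most $Q$ members and contributes nothing. ∎

A *filter* is an acyclic circuit whose gates compute subsets of $\mathcal S$. It has one source, which carries the input, and one output gate. The gates other than the source are of two kinds.

- A *peel gate* has parameters $(Q,\tau,f)$ and one input $A$. It keeps $S\in A$ if, at every $R\subset S$, the class of $S$ holds at least $\tau$ members of $A$. Its *factor* is $5h\tau$.
- A *vote gate* has $q\ge2$ inputs and a positive quota. It keeps the cliques that belong to at least that many inputs. Its factor is $q$. With quota 1 it computes a union.

The *weight* of a filter is the largest product of factors along a path from the source to the output. Every filter $P$ is monotone and satisfies $P(A)\subseteq A$.

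A filter is *explicit* if its gates have $O(\log n)$-bit names, and the parameters and inputs of a named gate can be found from a stored description in $\tilde O(1)$ time and $O(\log n)$ bits.

### 5.3 Evaluating a Filter

**Our Algorithm.** A global *cursor* holds one $s$-clique. The procedure MOVE$(i,\pm1)$ takes the $i$-th $r$-clique $R$ of the cursor in lexicographic order. It moves the cursor to the next or previous nonempty slot of its class at $R$, cyclically, and returns the index of $R$ in the new clique. It uses the classes of the calling gate.

A forward move *wraps* if the slot number does not increase. A *hop* is one execution of Line 8 or Line 11 below, and it wraps if one of its moves does.

```
Algorithm 1: TEST(g), which decides whether gate g keeps the cursor
 1  if g is the source, return true
 2  if g is a vote gate, TEST each input and return whether the quota is met
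 3  g' ← the input of g;  if not TEST(g'), return false
 4  ok ← true
 5  for j = 1, ..., h
 6      i ← j
 7      repeat 2τ times
 8          do i ← MOVE(i, +1) until TEST(g')
 9      if two of these hops wrapped fewer than τ hops apart, ok ← false
10      repeat 2τ times
11          do i ← MOVE(i, −1) until TEST(g')
12  return ok
```

**Theoretical Efficiency.** The weight controls both the space and the total time.

**Lemma 5.3.** *Let $P$ be an explicit filter of weight $w=n^{O(1)}$. Algorithm 1 decides whether $S\in P(\mathcal S)$ using $O(\log n)$ bits beyond the description of $P$. Running it once for every $S\in\mathcal S$ takes $\tilde O(wN)$ time in total.*

*Proof.* We show by induction on $g$ that TEST$(g)$ answers correctly and restores the cursor. This is immediate for the source and for vote gates.

Consider a peel gate with input set $A$. After Line 3 the cursor belongs to $A$. Suppose that its class at the $j$-th $r$-clique holds $e\ge1$ members of $A$. A forward hop leads to the cyclically next member and a backward hop to the previous one, so the cursor is restored. Exactly one of any $e$ consecutive forward hops wraps. If $e\ge\tau$, wraps are at least $\tau$ hops apart. If $e<\tau$, the $2\tau$ hops include two wraps at distance $e$. Hence Line 9 rejects exactly when $e<\tau$.

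*Space.* The stack frame of a peel gate holds $i$, $j$, a hop counter, the time of the last wrap, and $O(1)$ control bits. The frame of a vote gate holds an input index and a count. So a gate of factor $b$ needs $O(\log b)$ bits, and the whole stack needs $O(\log w)$ bits.

Frames do not store gate names. When a name is needed, we recover it by starting at the output and following the input indices on the stack. Neither this step nor MOVE makes recursive calls, so both use one shared area of $O(\log n)$ bits.

*Time.* Let $\mathrm{time}(g)$ be the cost of TEST$(g)$ summed over all starting cliques. For a peel gate, consider a class with $e\ge1$ members of $A$. They cut the class into $e$ arcs. Making $2\tau$ forward hops from each member crosses every arc exactly $2\tau$ times, and the same holds for the backward hops. Classes with no member of $A$ are not traversed.

Thus each slot is reached at most $4\tau$ times. An $s$-clique occupies $h$ slots, so TEST$(g')$ is called on it at most $1+4h\tau\le5h\tau$ times.

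It follows that, for some $Z=\tilde O(N)$, the source costs at most $Z$, and every gate $g$ of factor $b$ satisfies
$$\mathrm{time}(g)\le b\max_{g'}\mathrm{time}(g')+(b-1)Z,$$
where $g'$ ranges over its inputs. So $\mathrm{time}(g)+Z$ grows by at most the factor of each gate, and the output costs at most $2wZ$. ∎

### 5.4 Controlling the Errors

A random filter $P$ is *$(\theta,\delta,w)$-good* if its weight is always at most $w$, and
$$\mathbb E|P(A)\cap\mathcal L|\le\theta|A\cap\mathcal L|\ \ \text{for all }A\subseteq\mathcal S,\qquad
\Pr[S\notin P(\mathcal H)]\le\delta\ \ \text{for all }S\in\mathcal H.$$

**Lemma 5.4.** *Let $P$ be $(\theta,\delta,w)$-good, with $w\ge2$. The union of $q$ independent copies is $(q\theta,\delta^q,qw)$-good. The composition of $t$ independent copies is $(\theta^t,2w^{t-1}\delta,w^t)$-good.*

*Proof.* The claim for unions follows from linearity of expectation and independence. Under composition the weights multiply, and conditioning on the input of each copy gives the factor $\theta^t$.

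It remains to bound the chance of losing a high clique. If a filter of weight $w'$ keeps $S$ on input $A$, then it keeps $S$ on some $A'\subseteq A$ with $|A'|\le w'$. This follows by induction and monotonicity, since a peel gate needs at most $h\tau$ members of its input, and a vote gate needs $S$ in at most $q$ inputs. Call $A'$ a *certificate*.

Let $\delta_t$ be the largest probability that $t$ composed copies lose a given high clique on input $\mathcal H$. Expose the last $t-1$ copies first. Except with probability $\delta_{t-1}$, they keep the clique on input $\mathcal H$, with a certificate of at most $w^{t-1}$ high cliques. The first copy is independent of this certificate, so it keeps all of it except with probability $w^{t-1}\delta$. Therefore
$$\delta_t\le(1+w+\dots+w^{t-1})\delta\le2w^{t-1}\delta.\qquad∎$$

For $w\ge8$, call a random filter *$(\theta,w)$-stable* if it is $(\theta/4,w^{-2},w/4)$-good. To *square* a random filter, take eight independent copies, compose them in four pairs, and output the union of the four results.

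**Lemma 5.5.** *The square of a $(\theta,w)$-stable filter is $(\theta^2,w^2)$-stable.*

*Proof.* By Lemma 5.4, each pair is $(\theta^2/16,1/w,w^2/16)$-good. Their union is $(\theta^2/4,w^{-4},w^2/4)$-good. ∎

## 6 Approximate Hierarchy in Logarithmic Space

**Our Algorithm.** We may assume that $\varepsilon\le1$ is rational. Put $\gamma=h+\varepsilon$. Orient the edges by vertex number and take $a=n$, which requires no storage.

Let $\eta=\varepsilon/(6(h+1))$, and fix $t$ with $(1-\eta)^t\le1/8$. For a large integer constant $k_0$, chosen in Lemma 6.1, put
$$d=6t+2,\qquad w_0=10h(h+1)k_0,\qquad\delta=w_0^{-3t}/16.$$

Given $k$, let $Q$ be the largest power of two that is at most $\max(1,k/k_0)$, and let $\lambda=k/Q$. Then $\lambda<2k_0$, and either $Q=1$ or $\lambda\ge k_0$. Define
$$\tau=\lceil(h+2\varepsilon/3)\lambda\rceil,\qquad U=(1+\varepsilon/(3h))\lambda.$$
These choices give $5h\tau\le w_0$ and $hU/\tau\le1-2\eta$. Let $B_f$ be the peel gate $(Q,\tau,f)$, where $f$ comes from the $(d+1)$-wise independent family.

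From two sampler seeds $x$ and $y$, we build a filter in four steps.

1. Use $x$, with accuracy $\delta/2$, to specify a list of $O(\log n)$ hash functions.
2. Compose $t$ gates $B_f$, each with $f$ drawn independently and uniformly from this list. Square the result $j$ times, where $j$ is least with $2^j\ge\log\log n$. Call the resulting filter $P_z$, where the string $z$ records the $t8^j$ choices from the list. It has $O((\log\log n)^4)$ bits.
3. Use $y$, with accuracy $1/4$, to specify strings $z_1,\dots,z_D$. Let $M$ be the vote of $P_{z_1},\dots,P_{z_D}$ with quota $D/2$.
4. Compose $T=\lceil(s+1)\log n/\log\log n\rceil$ identical copies of $M$, obtaining $M^T$.

Finally, let $F_k$ consist of the cliques that belong to $M^T(\mathcal S)$ for more than half of all pairs $(x,y)$.

**Theoretical Guarantees and Efficiency.** A good filter must shrink the low part of every input set, but the short list in Step 1 can only be checked against polynomially many events. We therefore use one event per clique, which does not depend on the input set. Call $f$ *faulty for $S$* if either

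- $S\in\mathcal H$ and $S\notin B_f(\mathcal H)$, or
- $S\in\mathcal L$, and the class of $S$ at its owner $R$ holds more than $U$ cliques owned by $R$.

**Lemma 6.1.** *If $k_0$ is large enough, then $\delta\le\eta$, and a random $f$ is faulty for any given $S$ with probability at most $\delta/2$.*

*Proof.* If $Q=1$, each $r$-clique has a single class. Since $\tau\le\lceil\gamma k\rceil$ and $U\ge k$, no fault occurs. So assume that $\lambda\ge k_0$. The constants hidden below do not depend on $k_0$.

Let $S$ be high and $R\subset S$, and apply Lemma 5.2 with $A=\mathcal H$. The mean satisfies $\mu\ge\gamma\lambda-1\ge k_0$. If the test at $R$ fails, then $X+1<\tau$, and so
$$X<(h+2\varepsilon/3)\lambda-1\le(1-2\eta)\gamma\lambda-1\le(1-2\eta)\mu.$$
By (1) and a union bound over the $h$ choices of $R$, a fault has probability $O(k_0^{-d/2})$.

Let $S$ be low, and apply Lemma 5.2 at its owner $R$, with $A$ the set of cliques that $R$ owns. Now $\mu\le\lambda$. A fault means $X+1>U$, which implies $X-\mu\ge\varepsilon\lambda/(6h)$ for large $k_0$. By (1), this also has probability $O(k_0^{-d/2})$.

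Since $d/2=3t+1$ and $\delta=\Theta(k_0^{-3t})$, both claims hold for large $k_0$. ∎

Call a list of hash functions *reliable* if, for every $S$, at most a $\delta$ fraction of its entries are faulty for $S$.

**Lemma 6.2.** *If $f$ is drawn uniformly from a reliable list, then $B_f$ is $(1-\eta,\delta,w_0)$-good.*

*Proof.* Only the bound on low cliques needs proof. Fix $A$ and $f$. By (2), the owners together have at most $h|A\cap\mathcal L|/\tau$ classes that hold $\tau$ or more members of $A$.

Charge each $S\in B_f(A)\cap\mathcal L$ for which $f$ is not faulty to its class at its owner. This is one of the classes just counted, and it receives at most $U$ charges. So there are at most $(1-2\eta)|A\cap\mathcal L|$ such cliques.

The expected number of cliques in $A\cap\mathcal L$ for which $f$ is faulty is at most $\delta|A\cap\mathcal L|\le\eta|A\cap\mathcal L|$. Adding the two bounds completes the proof. ∎

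**Theorem 6.3.** *For all constants $1\le r<s$ and $\varepsilon>0$, a deterministic algorithm with $O(\log n)$ bits of workspace outputs a $(\binom sr+\varepsilon)$-approximation $\hat\kappa$ of the $(r,s)$ core numbers, together with the hierarchy of $\hat\kappa$.*

*Proof.* We first show that $F_k$ is a separator. By Lemma 6.1, the sampler guarantee, and a union bound over $\mathcal S$, the list in Step 1 is reliable except with probability $n^{-2}$. Fix an $x$ for which it is.

By Lemmas 6.2 and 5.4, the composition of $t$ gates is $(1/8,\,2w_0^{t-1}\delta,\,w_0^t)$-good. Since $2w_0^{t-1}\delta\le(4w_0^t)^{-2}$, it is $(1/2,4w_0^t)$-stable. By Lemma 5.5, the filter $P_z$ with uniform $z$ is then
$$\Big(\frac1{4\log n},\ \frac14,\ \log^{O(1)}n\Big)\text{-good}.$$

The sets passed between the copies of $M$ depend on $y$, so the sampler guarantee does not apply to them directly. We compare them with sets that do not depend on $y$:
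$$A_0=\mathcal S,\qquad A_{i+1}=\{S:\Pr\nolimits_z[S\in P_z(A_i)]>1/4\}.$$
We have
$$|A_{i+1}\cap\mathcal L|\le4\,\mathbb E_z|P_z(A_i)\cap\mathcal L|\le|A_i\cap\mathcal L|/\log n,$$
and hence $A_T\cap\mathcal L=\emptyset$.

Apply the sampler guarantee to the sets $\{z:S\in P_z(A)\}$, for $S\in\mathcal S$ and $A\in\{\mathcal H,A_0,\dots,A_{T-1}\}$. Except with probability $(T+1)n^{-2}$ over $y$, all of their densities are estimated with error below $1/4$. In that case $M(\mathcal H)=\mathcal H$, and $M(A_i)\subseteq A_{i+1}$ for all $i<T$. Monotonicity gives
$$\mathcal H\subseteq M^T(\mathcal S)\subseteq A_T.$$
So more than half of all pairs $(x,y)$ yield a separator, and $F_k$ is one as well.

Next we bound the space. The weight of $M^T$ is $(\log^{O(1)}n)^T=n^{O(1)}$. A gate is named by its copy of $M$, its index in $[D]$, and its position in the recursive squaring. The wiring follows directly from these names. To find the hash function of a gate, we compute the appropriate $z_i$ from $y$, read the gate's list index in $z_i$, and compute that list entry from $x$.

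Thus $M^T$ is explicit, with a description $(k,x,y)$ of $O(\log n)$ bits. By Lemma 5.3, we can decide membership in $F_k$ in $O(\log n)$ bits by trying all pairs $(x,y)$. Lemma 5.1 then gives a $\gamma$-approximation $\hat\kappa$, any value of which can be recomputed in the same space.

Finally, we build the hierarchy. Membership and adjacency in $\hat{\mathcal C}_c$ are computable in logarithmic space, and hence so is connectivity [16]. There are $O(n^s)$ levels. Name each cluster by its lexicographically first member and the highest level at which it occurs. To find its parent, scan the lower levels until the component of that member becomes strictly larger. If it never does, the cluster is a root.

To attach an $r$-clique $R$ with $\hat\kappa(R)>0$, find the highest level that has an $s$-clique containing $R$. All such $s$-cliques are adjacent, so they lie in one cluster, and we attach $R$ there. Each of these operations uses a constant number of nested loops over cliques and levels around the connectivity test. ∎

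The last step also works for the adjacency rule in Algorithm 1 of [21], which joins two $r$-cliques of value at least $c$ whenever they lie in a common $s$-clique. That graph is computable in logarithmic space too.

**Comparison to Prior Work.** Theorem 6.3 keeps the ratio of [21]. Compared with direct recomputation [3], it lowers the space from $O(\log^2n)$ to $O(\log n)$ bits, and the time from quasipolynomial to polynomial. For $(r,s)=(1,2)$, no constant ratio below 2 is possible in logarithmic space unless $\mathrm L=\mathrm P$ [1].

Pointer jumping on the configuration graph turns the theorem into a deterministic CREW PRAM algorithm with $O(\log n)$ time and polynomial work. Unlike the algorithm of [21], it is not work-efficient.

Computing the hierarchy is also hard for logarithmic space, at any ratio. Given a graph, replace each vertex by an $s$-clique and each edge by a complete bipartite graph. Since $\hat{\mathcal C}_1=\mathcal S$, two vertices are connected exactly when their cliques lie in the same root cluster. Undirected connectivity is L-hard [5].

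## 7 Fast Approximate Core Numbers

The factor of a peel gate does not depend on $Q$, while the fraction of low cliques that survive falls as $Q$ grows. A larger ratio therefore allows a smaller total weight.

**Our Algorithm.** If $s>r+1$, compute and store a degeneracy orientation. This takes $O(m)$ time and words, and gives $a<2\alpha$ [14]. Set
$$w=40h,\qquad q=\lceil3(s+2)/\beta\rceil,\qquad K=4hw^q,\qquad\gamma=2K(hw^2+1).$$

For each power of two $k\le2n^s$, let $Q$ be the power of two in $[Kk,2Kk)$. Start with the peel gate $B=(Q,2,f)$, where $f$ is 3-wise independent. Square it $j$ times, where $j$ is least such that $W=w^{2^j}\ge n^{\beta/3}$. Take the union of $q$ independent copies of the result, and let $F_k$ be its output on $\mathcal S$.

Store the hash functions of all these filters. Then list the $r$-cliques, scan the slots of each, and output the estimate of Lemma 5.1, using Algorithm 1 for the membership tests.

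**Theoretical Guarantees and Efficiency.**

**Lemma 7.1.** *The filter $B$ is $(w^{-q},w)$-stable.*

*Proof.* Its weight is $10h=w/4$.

Let $S$ be high and $R\subset S$. Lemma 5.2 with $A=\mathcal H$ gives $\mu\ge\gamma k/Q-1\ge hw^2$. By pairwise independence the variance is at most $\mu$, so $\Pr[X=0]\le1/\mu$. A union bound over $R$ shows that $S$ is lost with probability at most $w^{-2}$.

For any $A$, a clique in $A\cap\mathcal L$ with owner $R$ survives with probability at most $\deg_A(R)/Q$, by Lemma 5.2 and Markov's inequality. Each owner owns at most $k$ cliques, so (2) gives
$$\mathbb E|B(A)\cap\mathcal L|\le\frac{hk}{Q}|A\cap\mathcal L|\le\frac{w^{-q}}4|A\cap\mathcal L|.\qquad∎$$

**Theorem 7.2.** *Fix $1\le r<s$. For every constant $0<\beta\le1$, a randomized algorithm outputs an estimate for every $r$-clique in $O(m\alpha^{s-2}n^\beta)$ worst-case time. With probability $1-O(1/n)$, the estimates form a $2^{O(1/\beta)}$-approximation of the core numbers. The workspace is $O(\log^5n)$ bits, plus $O(m)$ words if $s>r+1$.*

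*Proof.* By Lemmas 7.1, 5.5, and 5.4, the filter for each $k$ is $(qW^{-q},W^{-2q},qW)$-good. Since $W^{-q}\le n^{-s-2}$, it keeps some low clique or loses some high clique with probability $O(n^{-2})$. There are $O(\log n)$ values of $k$, so all the sets $F_k$ are separators with probability $1-O(1/n)$. Lemma 5.1 then gives the ratio $2\gamma=2^{O(1/\beta)}$.

Since $2^j=O(\log n)$, each filter has $O(8^j)=O(\log^3n)$ gates. Each gate takes $O(\log n)$ bits to describe, so all the filters fit in $O(\log^5n)$ bits.

For the time bound, we claim that $\sum_R\Delta_R=O(m\alpha^{r-1})$. For $r=1$ the sum is $2m$. For $r\ge2$, an edge $uv$ forms the first two vertices, in degeneracy order, of $O(\alpha^{r-2})$ cliques $R$. Each of these has $\Delta_R\le\min(\deg u,\deg v)$. The sum of this minimum over all edges is at most $2m\alpha$ [4], which proves the claim. Hence $N=O(m\alpha^{s-2})$.

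The claim also holds for smaller cliques. We can therefore list the $r$-cliques depth first, extending each partial clique by the neighbors of its minimum-degree vertex and adding vertices in increasing order. This takes $\tilde O(m\alpha^{s-2})$ time and $O(1)$ words, and needs no orientation.

Each $s$-clique is tested at most $h$ times against each filter. By Lemma 5.3, these tests take $\tilde O(WN)$ time in total. The minimality of $j$ gives $W\le\max(w,n^{2\beta/3})$, and the bound follows. ∎

**Comparison to Prior Work.** The algorithm of [21] has a better ratio, does less work, and is parallel. However, it stores at least one entry per $r$-clique. Theorem 7.2 uses space linear in the graph for every $r$ and $s$. For $k$-cores, it gives a constant-factor approximation of all core numbers in $O(mn^\beta)$ time and polylogarithmic workspace.

## 8 Conclusion

For constant $r$, $s$, and $\varepsilon$, the $(\binom sr+\varepsilon)$-approximate nucleus hierarchy can be computed in deterministic logarithmic space. With randomization and a larger constant ratio, the core numbers can be computed within a factor $n^\beta$ of the clique-listing time bound, without storing any table of cliques. We leave open whether that running time is possible in comparable space at ratio $\binom sr+\varepsilon$, or for the hierarchy itself.
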